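# Transmission eigenvalues in the COE to CUE crossover: A short derivation of the Frahm–Pichard quaternion determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frahm and Pichard solved Dyson's Brownian motion ensemble for the scattering matrix of a chaotic dot with two $N$-channel leads and an orthogonal initial condition. They found that the correlation functions of the transmission eigenvalues are quaternion determinants with an explicit Legendre kernel. Starting from the same initial density and propagator, we give a shorter proof. One partial integration shows that every ordered Slater determinant of suitably normalized Legendre polynomials, divided by the ground state, has initial average one. The quaternion determinants and their kernel then follow by counting signs. The proof uses no skew orthogonal polynomials and no matrix inversion, and it is the same for even and odd $N$. It covers any number of eigenvalues at any number of times, and it gives the average and the autocorrelation of the conductance in a few lines.

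**Contents**

- I. Introduction
- II. COE to CUE crossover in the basis of Slater determinants
  - A. Averages of Slater determinants
  - B. Pfaffian formulation
  - C. Correlation functions of the transmission eigenvalues
  - D. Conductance average and autocorrelation
- III. Scope and limits of the method
- Appendix: The kernel at the initial time

## I. Introduction

The conductance of a phase coherent cavity with two $N$-channel leads is, in units of $2e^2/h$, the sum $g=T_1+\dots+T_N$ of its transmission eigenvalues. For a chaotic cavity one takes the scattering matrix from the circular orthogonal ensemble (COE) at zero magnetic field, and from the circular unitary ensemble (CUE) once time reversal symmetry is fully broken [1]. Dyson's Brownian motion [2] interpolates between the two. Frahm and Pichard found the propagator of the $T_i$ for this motion in Ref. [3] and solved the crossover in Ref. [4].

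The main theorem of Ref. [4] expresses the $m$-point correlation function, for all $m$, $N$ and Brownian motion times, as a quaternion determinant built from three Legendre series $S$, $D$ and $I$. It comes with a formula for the correlation between two times, and with the resulting average and autocorrelation of $g$. We give a new proof of all these results.

The original proof has several stages. Integration over alternate variables turns the joint density into a Pfaffian. Skew orthogonal polynomials and their dual functions are then constructed, and Dyson's integration theorem [5] is applied. Odd $N$ needs a second construction, although the final formulas do not depend on the parity.

Later work has mostly followed two routes. The first retains the skew orthogonal polynomials. It has led to correlations at many times [6], to compact polynomials for Jacobi weights of the present type [7], and to the crossover with unequal leads [8]. The second, due to Tracy and Widom [9] and to Rains and Borodin [10], derives a general formula from de Bruijn's integral [11] and linear algebra. Its kernel contains the inverse of an antisymmetric $N\times N$ matrix, which remains to be calculated for each model. For odd $N$ that matrix is singular, and one has to border it or take a limit from the even case [12].

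Here we never calculate the joint density at positive times. We follow the observables instead, expanding them in the eigenfunctions of the Brownian motion, which are ratios of Slater determinants. With the right normalization, *all these eigenfunctions have COE average one*. A COE average is then just a sum of expansion coefficients. The coefficients of $S$, $D$ and $I$ turn out to be the signs produced by moving one fermion, removing two fermions and adding two fermions.

Several ingredients have earlier sources. The free fermion description of the unitary Brownian motion is standard [3,13]. Partial integration relates the skew and the ordinary scalar product in Refs. [4,7,14]. The one- and two-variable cases of our identity (2.6) appear as Legendre expansions in Ref. [4], and the general case could be deduced from them with Ref. [11]. A sum over all fermion configurations with equal weights is a *free boundary state*. Betea, Bouttier, Nejjar and Vuletić [15] proved a Wick lemma for such states in their study of Schur processes, and this is the closest precedent for our method. Eq. (2.13) is a version of that lemma, which we prove by a short anticommutation argument. Our contribution is to identify the COE directly, for all $N$ at once, as a free boundary state in the Legendre *indices*, and to read off the solution from this.

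Section II contains the proof. Its two inputs are established in subsections II A and II B, the theorem is obtained as Eq. (2.20) in subsection II C, and subsection II D treats the conductance. Section III discusses the range of the method, including unequal leads. The Appendix deals with the meaning of the infinite series at time zero.

## II. COE to CUE crossover in the basis of Slater determinants

We use the variables $x_i=1-2T_i$. All integrations run over $[-1,1]$, and polynomial indices start at $0$. With the Legendre polynomials $P_n$ we put

$$
p_n=(n+\tfrac12)P_n,\qquad\text{so that}\qquad \int P_k\,p_n\,dx=\delta_{kn}. \tag{2.1}
$$

Let $\varepsilon_n=(2n+1)^2$, $E_0=\sum_{n<N}\varepsilon_n$ and $\Delta(\mathbf x)=\prod_{i<j}(x_j-x_i)$. The model is the Markov process $\mathbf x(t)$ with the COE initial density [1]

$$
\text{const}\cdot|\Delta(\mathbf x)|\prod_{i=1}^N w(x_i),\qquad w(x)=\frac1{\sqrt{2(1-x)}}, \tag{2.2}
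$$

and the transition density from $\mathbf x$ to $\mathbf y$ [3]

$$
G(\mathbf x,\mathbf y;t)=\frac{e^{E_0t}}{N!}\,\frac{\Delta(\mathbf y)}{\Delta(\mathbf x)}\,\det[\gamma(x_i,y_j;t)],\qquad
\gamma(x,y;t)=\sum_{n\ge0}p_n(x)P_n(y)\,e^{-\varepsilon_nt}. \tag{2.3}
$$

These two formulas are also the starting point of Ref. [4].

For $0\le t_1\le\dots\le t_m$, the correlation function is the density $R_m$ defined by

$$
\int R_m(y_1,t_1;\dots;y_m,t_m)\prod_{r=1}^m f_r(y_r)\,dy_r
=\Big\langle\,{\sum_{i_1,\dots,i_m}}'\ \prod_{r=1}^m f_r\big(x_{i_r}(t_r)\big)\Big\rangle . \tag{2.4}
$$

The prime requires labels that belong to the same time to be distinct. When all times coincide, $R_m$ is the usual $m$-variable marginal multiplied by $N!/(N-m)!$. A finite signed measure on a cube is determined by its moments, so it suffices to consider polynomials $f_r$.

### A. Averages of Slater determinants

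We write

$$
[n_1,\dots,n_N]=\det[p_{n_j}(x_i)],\qquad
\operatorname{sg}(u_1,\dots,u_r)=\prod_{i<j}\operatorname{sgn}(u_j-u_i), \tag{2.5}
$$

with $\operatorname{sgn}0=0$. The determinants with increasing indices form a basis of the antisymmetric polynomials. The ground state $\Omega=[0,1,\dots,N-1]$ is a positive multiple of $\Delta$. All we need to know about the initial condition is the following property.

*For every $N$ and all indices $n_1,\dots,n_N$,*

$$
\Big\langle\frac{[n_1,\dots,n_N]}{\Omega}\Big\rangle_{\rm COE}=\operatorname{sg}(n_1,\dots,n_N). \tag{2.6}
$$

To prove it, note that $|\Delta|/\Omega$ is proportional to $\operatorname{sg}(\mathbf x)$. The $N!$ terms of the determinant therefore contribute equally, and the left side is a constant multiple of

$$
J(n_1,\dots,n_N)=\int\operatorname{sg}(\mathbf x)\prod_{i=1}^N w(x_i)\,p_{n_i}(x_i)\,dx_i . \tag{2.7}
$$

Both sides of Eq. (2.6) are antisymmetric in the indices and equal $1$ for the ground state. It is thus enough to show that $J$ has the same value on all increasing lists.

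The difference of the standard relations $P_{n+1}'-xP_n'=(n+1)P_n$ and $xP_{n+1}'-P_n'=(n+1)P_{n+1}$ is

$$
(1-x)(P_n+P_{n+1})'=(n+1)(P_n-P_{n+1}).
$$

Since $1/w=2(1-x)w$, $(1/w)'=-w$ and $P_n(-1)=(-1)^n$, it follows that

$$
h_n=\frac{P_n+P_{n+1}}{2w}\qquad\text{satisfies}\qquad h_n'=w\,(p_n-p_{n+1}),\qquad h_n(\pm1)=0 . \tag{2.8}
$$

Fix distinct $x_2,\dots,x_N$. Then $\operatorname{sg}(\mathbf x)$ is a step function of $x_1$, which near $x_j$ equals $(-1)^j\operatorname{sgn}(x_j-x_1)\operatorname{sg}(x_2,\dots,\widehat{x_j},\dots,x_N)$. The hat marks an omitted entry. Partial integration gives

$$
\int\operatorname{sg}(\mathbf x)\,h_n'(x_1)\,dx_1=2\sum_{j=2}^N(-1)^j\,h_n(x_j)\operatorname{sg}(x_2,\dots,\widehat{x_j},\dots,x_N).
$$

We multiply by $\prod_{i\ge2}w(x_i)p_{n_i}(x_i)$ and integrate. In the $j$-th term the integral over $x_j$ splits off. Because $2wh_n=P_n+P_{n+1}$, it is given by Eq. (2.1):

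$$
J(n,n_2,\dots,n_N)-J(n+1,n_2,\dots,n_N)
=\sum_{j=2}^N(-1)^j(\delta_{n_j,n}+\delta_{n_j,n+1})\,J(n_2,\dots,\widehat{n_j},\dots,n_N). \tag{2.9}
$$

Here $J$ of the empty list is $1$. The right side vanishes unless one of the other indices is $n$ or $n+1$. By antisymmetry, $J$ is therefore unchanged when any index is lowered by one to an unoccupied value. Such steps lead from every increasing list to $(0,\dots,N-1)$. This proves Eq. (2.6).

Let $L$ be the linear form with $L[n_1,\dots,n_N]=\operatorname{sg}(n_1,\dots,n_N)$. It adds up the coefficients in the basis of increasing lists. We have shown that $\langle F/\Omega\rangle_{\rm COE}=L(F)$ for every antisymmetric polynomial $F$.

The dynamics is diagonal in the same basis. Let $U_t$ multiply $[n_1,\dots,n_N]$ by $\exp\{(E_0-\sum_j\varepsilon_{n_j})t\}$. Against an antisymmetric $F$, the $N!$ terms of the determinant in Eq. (2.3) contribute equally. Since $\int\gamma(x,y;t)\,p_n(y)\,dy=e^{-\varepsilon_nt}p_n(x)$, we get

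$$
\int G(\mathbf x,\mathbf y;t)\,\frac{F(\mathbf y)}{\Omega(\mathbf y)}\,d\mathbf y
=\frac{e^{E_0t}}{\Omega(\mathbf x)}\int F(\mathbf y)\prod_i\gamma(x_i,y_i;t)\,dy_i
=\frac{(U_tF)(\mathbf x)}{\Omega(\mathbf x)} . \tag{2.10}
$$

Now take symmetric polynomials $A_1,\dots,A_l$ and times $0\le\tau_1\le\dots\le\tau_l$. We write $A_l=A_l\Omega/\Omega$ and apply Eq. (2.10) repeatedly, starting from the latest time. With $U_t\Omega=\Omega$ this yields

$$
\Big\langle\prod_{r=1}^l A_r(\mathbf x(\tau_r))\Big\rangle
=L\big(\hat A_1(\tau_1)\cdots\hat A_l(\tau_l)\,\Omega\big),\qquad \hat A(t)=U_t\,A\,U_{-t}, \tag{2.11}
$$

where $A$ acts by multiplication. Only finite linear combinations of determinants occur here.

### B. Pfaffian formulation

We now admit lists of every length $r\ge0$, that is, we pass to the direct sum of the spaces of antisymmetric polynomials in $r$ variables. We keep the definition $L[n_1,\dots,n_r]=\operatorname{sg}(n_1,\dots,n_r)$ and introduce the usual fermion operators

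$$
a_n^\dagger[n_1,\dots,n_r]=[n,n_1,\dots,n_r],\qquad
a_n[n_1,\dots,n_r]=\sum_j(-1)^{j-1}\delta_{n,n_j}[n_1,\dots,\widehat{n_j},\dots,n_r].
$$

They satisfy $\{a_n,a_k^\dagger\}=\delta_{nk}$, and the other anticommutators vanish. Inserting or deleting $n$ in an increasing list costs one minus sign for each entry below $n$.

The operators $a_n^\dagger$ with $n<N$ and $a_n$ with $n\ge N$ annihilate $\Omega$. We denote the others by $b_n$, so that $b_n=a_n$ for $n<N$ and $b_n=a_n^\dagger$ for $n\ge N$. Then

$$
L(b_{n_1}\cdots b_{n_r}\Omega)=s_{n_1}\cdots s_{n_r}\quad\text{for } n_1<\dots<n_r,\qquad s_n=(-1)^{\min(n,N)}. \tag{2.12}
$$

Indeed, the highest index acts first, so each operator finds the entries below its own index as they are in $\Omega$.

Put $c(\phi,\phi')=L(\phi\phi'\Omega)$. The second property we need is Wick's rule for $L$.

*For any $\phi_1,\dots,\phi_{2m}$ chosen among the $a_n$ and $a_n^\dagger$,*

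$$
L(\phi_1\cdots\phi_{2m}\Omega)=\operatorname{Pf}\,[c(\phi_i,\phi_j)]_{i<j}. \tag{2.13}
$$

We use induction on $m$. Both sides are $1$ for $m=0$. Exchange two neighbours $\phi,\phi'$ and add the result to the original expression. On the left we obtain the number $\{\phi,\phi'\}$ times the expression with both operators omitted. On the right, the pairings in which $\phi$ and $\phi'$ are not partners cancel. The remaining ones give $c(\phi,\phi')+c(\phi',\phi)=\{\phi,\phi'\}$ times the Pfaffian with both omitted. By the induction hypothesis, the difference of the two sides of Eq. (2.13) is therefore antisymmetric in the $\phi_i$.

So we may assume that the $\phi_i$ are distinct, and we may order them as we like. If one of them annihilates $\Omega$, we put it last, and both sides vanish. Otherwise we order them as in Eq. (2.12). The left side is then $\prod_is_{n_i}$. The right side is $\operatorname{Pf}[s_{n_i}s_{n_j}]_{i<j}=\operatorname{Pf}[1]_{i<j}\prod_is_{n_i}$, and expansion along the first row gives inductively $\operatorname{Pf}[1]_{i<j}=1-1+\dots+1=1$. This proves Eq. (2.13).

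Eq. (2.12) with $r=2$ and the anticommutation relations also give the contractions:

$$
\begin{aligned}
c(a_k^\dagger,a_n)&=\delta_{kn} &&(n,k<N),\\
c(a_k^\dagger,a_n)&=(-1)^{N-1-n} &&(n<N\le k),\\
c(a_n,a_k)&=(-1)^{n+k}\operatorname{sgn}(k-n) &&(n,k<N),\\
c(a_n^\dagger,a_k^\dagger)&=\operatorname{sgn}(k-n) &&(n,k\ge N).
\end{aligned} \tag{2.14}
$$

Contractions of these three types vanish for all other values of the indices.

### C. Correlation functions of the transmission eigenvalues

It remains to insert the observables of Eq. (2.4) into Eq. (2.11). We abbreviate

$$
p_n^t=e^{\varepsilon_nt}p_n,\qquad P_k^t=e^{-\varepsilon_kt}P_k .
$$

The factors belonging to one time form a symmetric polynomial of the type $A=\sum f_1(x_{i_1})\cdots f_q(x_{i_q})$, summed over distinct labels. By the Leibniz formula, multiplying a Slater determinant by $A$ amounts to multiplying $q$ distinct columns by $f_1,\dots,f_q$ in all possible ways. Each new column is a finite sum $fp_n=\sum_kp_k\int fP_k\,p_n\,dy$. Hence

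$$
\hat A(t)=\sum_{\mathbf k,\mathbf n}\Big(\prod_{r=1}^q\int f_r\,P_{k_r}^t\,p_{n_r}^t\,dy\Big)\;
a_{k_q}^\dagger\cdots a_{k_1}^\dagger\,a_{n_1}\cdots a_{n_q}, \tag{2.15}
$$

because the operator product replaces the entries $n_1,\dots,n_q$ of a list, in place, by $k_1,\dots,k_q$.

Eqs. (2.11), (2.15) and (2.13) now show that the right side of Eq. (2.4) equals

$$
\sum_{\mathbf k,\mathbf n}\operatorname{Pf}C\;\prod_{r=1}^m\int f_r(y_r)\,P_{k_r}^{t_r}(y_r)\,p_{n_r}^{t_r}(y_r)\,dy_r . \tag{2.16}
$$

The antisymmetric matrix $C$ has the entry $c(\phi,\phi')$ if $\phi$ stands to the left of $\phi'$ in the operator product. Otherwise the entry is $-c(\phi',\phi)=c(\phi,\phi')-\{\phi,\phi'\}$.

We list the rows and columns of $C$ in the order $a_{k_1}^\dagger,a_{n_1},\dots,a_{k_m}^\dagger,a_{n_m}$. This permutation is even, since the nested pairs of Eq. (2.15) can be moved out as blocks, innermost first. In the operator product, $a_{n_i}$ stands to the left of $a_{k_j}^\dagger$ exactly when $t_i<t_j$. Let $\theta_{ij}=1$ in that case and $\theta_{ij}=0$ otherwise. The $(i,j)$ block of $C$ is then

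$$
\begin{pmatrix}
c(a_{k_i}^\dagger,a_{k_j}^\dagger) & c(a_{k_i}^\dagger,a_{n_j})-\theta_{ji}\,\delta_{k_in_j}\\[2pt]
-c(a_{k_j}^\dagger,a_{n_i})+\theta_{ij}\,\delta_{k_jn_i} & c(a_{n_i},a_{n_j})
\end{pmatrix}. \tag{2.17}
$$

In each term of the Pfaffian, each summation index occurs in exactly one factor. The sums in Eq. (2.16) can therefore be done under the integrals, entry by entry. The terms with $\theta$ produce the propagator $\gamma$, and the contractions (2.14) produce

$$
\begin{aligned}
S^{s,t}(x,y)&=\sum_{n<N}p_n^s(x)\Big(P_n^t(y)+(-1)^{N-1-n}\sum_{k\ge N}P_k^t(y)\Big),\\
D^{s,t}(x,y)&=\sum_{n,k<N}(-1)^{n+k}\operatorname{sgn}(n-k)\,p_n^s(x)\,p_k^t(y),\\
I^{s,t}(x,y)&=\sum_{n,k\ge N}\operatorname{sgn}(k-n)\,P_n^s(x)\,P_k^t(y).
\end{aligned} \tag{2.18}
$$

These are the three functions of Ref. [4]. For positive times all the series converge absolutely and uniformly, because $|P_n|\le1$. This justifies the exchange of sums and integrals. At time zero an infinite series stands for the integrable function with those Legendre coefficients. The Appendix gives these functions and checks the exchange in that case.

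Write $S_{ij}=S^{t_i,t_j}(y_i,y_j)$, and similarly $D_{ij}$ and $I_{ij}$. Put $\tilde S_{ij}=S_{ij}-\gamma(y_i,y_j;t_j-t_i)$ if $t_i<t_j$, and $\tilde S_{ij}=S_{ij}$ otherwise. After summation the block (2.17) has become $Z\sigma_{ij}$, where

$$
Z=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
\sigma_{ij}=\begin{pmatrix}\tilde S_{ij}&D_{ij}\\ I_{ij}&\tilde S_{ji}\end{pmatrix}. \tag{2.19}
$$

The Pfaffian of the antisymmetric matrix $[Z\sigma_{ij}]$ is Dyson's quaternion determinant of the self-dual matrix $[\sigma_{ij}]$ [5]. We have thus proved the result.

**Theorem.** *For the process (2.2), (2.3), all $N,m\ge1$ and all $0\le t_1\le\dots\le t_m$, the correlation densities are*

$$
R_m(y_1,t_1;\dots;y_m,t_m)=\operatorname{Pf}\,[Z\sigma_{ij}]_{i,j=1}^m=\operatorname{QDet}\,[\sigma_{ij}]_{i,j=1}^m , \tag{2.20}
$$

*with the kernel (2.18), (2.19), whose series are read as Legendre expansions at time zero.*

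For equal times $\tilde S=S$, and this is the theorem of Frahm and Pichard. The first two cases are $R_1=S_{11}$ and

$$
R_2=S_{11}S_{22}-S_{12}S_{21}+D_{12}I_{12}+\theta_{12}\,\gamma(y_1,y_2;t_2-t_1)\,S_{21}. \tag{2.21}
$$

For $t_1=t_2$ the last term is absent and we have their two-point function. For $t_1<t_2$ we have their two-time function $R_{1,1}$.

### D. Conductance average and autocorrelation

For the conductance, subsection II A alone is sufficient. We have $g=(N-X)/2$ with $X=\sum_ix_i$, and the three-term recurrence reads

$$
x\,p_n=\frac{n+1}{2n+3}\,p_{n+1}+\frac{n}{2n-1}\,p_{n-1}.
$$

Multiplication by $X$ therefore moves one index up or down by one step. With $\Omega_1=[0,\dots,N-2,N]$ we find

$$
\begin{aligned}
X\Omega&=\frac N{2N+1}\,\Omega_1,\\
X\Omega_1&=\frac N{2N-1}\,\Omega+\frac{N+1}{2N+3}\,[0,\dots,N-2,N+1]+\frac{N-1}{2N-1}\,[0,\dots,N-3,N-1,N],
\end{aligned}
$$

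where the last term is absent for $N=1$. Under $U_t$, the three excited states decay with the rates $8N$, $8(2N+1)$ and $8(2N-1)$, in order of appearance. By Eq. (2.11),

$$
\langle X(t)\rangle=L(U_tX\Omega),\qquad \langle X(t)X(t+\tau)\rangle=L(U_tXU_\tau X\Omega),
$$

and $L$ replaces each of the displayed determinants by $1$. With $\delta g=g-\langle g\rangle$ we obtain, for all $t,\tau\ge0$,

$$
\langle g(t)\rangle=\frac N2-\frac{N}{2(2N+1)}\,e^{-8Nt}, \tag{2.22}
$$

$$
\begin{aligned}
\langle\delta g(t)\,\delta g(t+\tau)\rangle=\frac{N\,e^{-8N\tau}}{4(2N+1)}\Big\{&\frac N{2N-1}+\frac{N+1}{2N+3}\,e^{-8(2N+1)t}\\
&+\frac{N-1}{2N-1}\,e^{-8(2N-1)t}-\frac N{2N+1}\,e^{-16Nt}\Big\}.
\end{aligned} \tag{2.23}
$$

These are the expressions of Ref. [4]. The variance is the case $\tau=0$.

## III. Scope and limits of the method

The parity of $N$ plays no role because we never pair the $N$ eigenvalues with each other. We pair the $2m$ operators that describe the observation, and their number is always even. The channel number only fixes the position of the Fermi level in Eq. (2.14).

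The same argument gives the correlation functions for leads with $N$ and $N+\nu$ channels. Put $T=(1-x)/2$ and let $Q_n=P_n^{(\nu,0)}(x)$ be the Jacobi polynomials. Up to the unit of time, the orthogonal to unitary crossover of Ref. [8] is the process (2.2), (2.3) with

$$
p_n\to\Big(n+\frac{\nu+1}2\Big)Q_n,\qquad P_n\to T^\nu Q_n,\qquad w\to\tfrac12\,T^{(\nu-1)/2},\qquad \varepsilon_n\to(2n+\nu+1)^2 .
$$

Eq. (2.1) and $\int wp_0\,dx=1$ still hold, and the $Q_n$ are bounded on $[-1,1]$ by a polynomial in $n$. Eq. (2.8) follows from $Q_n(-1)=(-1)^n$ and

$$
(1-x)(Q_n+Q_{n+1})'=(n+\nu+1)\,Q_n-(n+1)\,Q_{n+1},
$$

which is the sum of two consecutive cases of Eq. (3.19) in Ref. [7]. No other special property of the Legendre polynomials entered the proof of Eq. (2.20), so it remains true after these replacements.

The simplification depends on Eq. (2.8), which ties the initial weight to the eigenfunctions of the dynamics. For an arbitrary initial weight the averages (2.6) are no longer signs, and we do not claim to replace the general formulas of Refs. [6,9,10]. Our statements also concern only the Brownian motion ensemble itself. The approximate relation between its time and the magnetic flux, discussed in the second part of Ref. [4], is a separate physical question.

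## Appendix: The kernel at the initial time

When a time argument is zero, a series $\sum c_kP_k(x)$ denotes the integrable function $F$ with $\int Fp_k\,dx=c_k$ for all $k$, and likewise in two variables. Such a function is unique up to null sets. By definition, its series may be integrated term by term against any polynomial.

We first check that the functions needed in Eq. (2.18) exist. Eq. (2.9) gives $J(k)=J(0)=\frac12\int w\,dx=1$. It also gives $J(0,1)=J(0,1)-J(1,1)=1$, and hence $J(n,k)=\operatorname{sgn}(k-n)$. In other words,

$$
\sum_kP_k(x)=w(x),\qquad
\sum_{n,k}\operatorname{sgn}(k-n)\,P_n(x)P_k(y)=\operatorname{sgn}(y-x)\,w(x)\,w(y). \tag{A1}
$$

Let $v=\sum_{k<N}P_k$. The infinite sum in $S^{s,0}$ is then $W=w-v$. For $I$ we get

$$
\begin{aligned}
I^{0,0}(x,y)&=\operatorname{sgn}(y-x)\,w(x)w(y)-v(x)W(y)+W(x)v(y)-\sum_{n,k<N}\operatorname{sgn}(k-n)P_n(x)P_k(y),\\
I^{0,t}(x,y)&=-I^{t,0}(y,x)=\sum_{k\ge N}\Big(P_k(x)+2\sum_{N\le n<k}P_n(x)-W(x)\Big)P_k^t(y)\qquad(t>0),
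\end{aligned} \tag{A2}
$$

and the last series converges in $L^1$.

Now multiply one term of the Pfaffian (2.20) by $\prod_rf_r(y_r)$, and expand the sums over the indices $n_r$ of the polynomials $p_{n_r}$. These sums are finite, except in the factors $\gamma$, where they converge absolutely and uniformly. Each variable $y_r$ carries only one index $k_r$. Every resulting term is therefore a polynomial times a product of integrable functions in *disjoint* sets of variables. By Fubini's theorem its integral can be calculated term by term. This gives back Eq. (2.16), so the proof of Eq. (2.20) also holds when some of the times are zero.
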